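\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\title{\LARGE\bf Optimal doubly singular arcs with arbitrary controls\\ in a model for biofuel production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghezzi and Piccoli studied ethanol maximization in a bioreactor fed with glucose, xylose and oxygen, with growth and production rates affine in the uptake rates. They left open whether extremals with two singular feeds, glucose and oxygen, and no xylose can be optimal. We show that such extremals require an algebraic relation among the metabolic coefficients, which holds in particular when the rates have no constant terms. Among the data satisfying this relation and having no initial xylose, we construct a nonempty relatively open set on which every globally optimal trajectory is an extremal of this kind. For these data, on a fixed short initial interval, \emph{every} pair of measurable glucose and oxygen feeds is the restriction of a globally optimal control. So no regularity of these two feeds can hold for all solutions of the model. On the other hand, when there are no constant terms and glucose and oxygen are initially present, such an arc can always be replaced by a bang-bang arc with at most four switching times.
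\end{abstract}

\section{Introduction}

The amount of ethanol obtained from a fed-batch culture depends on when each substrate is supplied. Dynamic flux balance analysis describes this dependence by coupling the mass balances of the reactor with a linear program for the metabolism of the cells \cite{HHM,MED}. Feeding schedules are usually computed in a finite dimensional class of functions, and one would like optimal control theory to say which class is appropriate.

Singular arcs are familiar in this setting. In minimum time problems for fed-batch reactors they keep the substrate at a concentration where growth is locally fastest \cite{Mor,RD}. The singular control is then a definite feedback. This is also the case for the usual singular arcs of higher order, although reaching them may take infinitely many switchings \cite{ZB}. Further restrictions are known for generic systems, both on singular minimizers \cite{CJT} and on the set of times where a time-optimal scalar control is not smooth \cite{BS}. They cannot be applied to a model with prescribed kinetics.

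Ghezzi and Piccoli \cite{GP} analyzed such a model, with three feeds (glucose, xylose and oxygen) drawing on a common budget, and with growth and production rates affine in the uptake rates. They proved that the three controls are never singular together. For cells with no preferred sugar, they also showed that two controls can be singular together only if the third substrate has been absent from the start. They singled out the case of singular glucose and oxygen as the one relevant to applications, and asked in \cite[Section 4]{GP} whether these extremals are optimal. We call them \emph{doubly singular}. We know of no later work on this question.

In this paper we answer it. First, a doubly singular extremal without xylose exists only if the metabolic coefficients satisfy one equation, which we call resonance (Theorem~\ref{thm:nec}). Resonance is automatic when the capacity bounds of the metabolic network are inactive. Second, among resonant data with no initial xylose there is a nonempty relatively open set on which all optimal trajectories are doubly singular, and on which optimality puts no restriction on the glucose and oxygen feeds during a short initial interval (Theorem~\ref{thm:main}). This holds with or without a preferred sugar. Thus the theorem of \cite{GP} that at least one control is bang-bang cannot be improved to two, and no regularity of the other two can be added to it. What can be proved is the existence of \emph{some} solution which is simple on this arc. Proposition~\ref{prop:bb} does so for rates without constant terms, when glucose and oxygen are initially present.

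The closest result we know in general control theory is due to Sussmann \cite{Sus86}. He showed that controls of $C^\infty$ systems obey no general regularity theorem, by building a system around a given measurable control. In our example a single system with Michaelis--Menten kinetics serves all measurable controls at once, and the solutions are accordingly not unique.

The source of the degeneracy is a linear reaction invariant, a classical tool for bioreactors \cite{BD}. It holds as long as there is no xylose, and it makes the cost of reaching a state independent of the path. The invariant alone does not give the result. One needs a reactor in which it is globally optimal to withhold xylose for a while, and then to start feeding it from an \emph{interior} point of the four dimensional reachable set. We obtain one from an oscillation between growth and ethanol inhibition. The construction goes through successive limits, so its constants are not explicit and are not meant to describe a particular strain.

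Section~\ref{sec:form} states the problem. In Section~\ref{sec:an} we recall the maximum principle, and then prove the necessary condition (Section~\ref{sec:nec}), construct the example (Section~\ref{sec:ex}) and give the bang-bang replacement (Section~\ref{sec:bb}). Section~\ref{sec:conc} discusses what remains open.

\section{Problem formulation}\label{sec:form}

We use system (6) of \cite{GP} under hypothesis (H2) of that paper. The volume grows at a constant rate $F$. We shift time so that the volume is $Ft$, with $t\in[t_0,T]$ and $t_0>0$, and we divide all amounts by $F$. Let $S_1,S_2,S_3,X,E$ be the resulting amounts of glucose, xylose, oxygen, biomass and ethanol. The state $x=(S_1,S_2,S_3,X,E)$ obeys
\begin{equation}\label{sys}
\dot S_i=u_i-v_iX\quad(i=1,2,3),\qquad \dot X=\mu X,\qquad \dot E=v_eX,
\end{equation}
where
\begin{equation}\label{rates}
\mu=a_1v_1+a_2v_2+a_3v_3+\bar\mu,\qquad v_e=b_1v_1+b_2v_2-b_3v_3+\bar v .
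\end{equation}
With $m_i=S_i/(k_it+S_i)$, the uptake rates are
\begin{equation}\label{kin}
v_1=\frac{c_1m_1t}{Kt+E},\qquad v_2=\frac{c_2m_2}{(1+qE/t)(1+rS_1/t)},\qquad v_3=c_3m_3 .
\end{equation}
The constants $a_i,b_i,c_i,k_i,K,q$ are positive and $r,\bar\mu,\bar v$ are nonnegative. In the notation of \cite{GP}, $K=k^g_{ie}$, $c_1=Kv_{g\max}$, $q=1/k^z_{ie}$ and $r=1/k_{ig}$. The case of no preferred sugar is $r=0$.

The initial state has nonnegative components and $X(t_0)>0$. Given $\bar u\in(0,3(T-t_0)]$, the problem is
\begin{equation}\label{ocp}
\max E(T)\quad\text{over measurable }u:[t_0,T]\to[0,1]^3\text{ with }\int_{t_0}^T(u_1+u_2+u_3)\,dt=\bar u .
\end{equation}
By the \emph{data} we mean the constants in \eqref{rates} and \eqref{kin}, together with $t_0,T,\bar u$ and $x(t_0)$. Since $v_e$ is a flux, we only consider data for which $v_e\ge0$ along every trajectory issuing from $x(t_0)$. Trajectories are then uniformly bounded. They depend continuously on the control for the weak-$*$ topology, so \eqref{ocp} has a solution. Note that $S_i(t)=0$ if and only if $S_i(t_0)=0$ and $u_i=0$ almost everywhere on $[t_0,t]$.

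We say that the data are \emph{resonant} if
\begin{equation}\label{res}
\Delta:=(b_1+b_3)\bar\mu+(a_3-a_1)\bar v=0 .
\end{equation}

\begin{remark}\label{rem:hom}
Data with $\bar\mu=\bar v=0$ are resonant. If the upper bounds on the fluxes are removed from the linear program in \cite[Section 2]{GP}, its outputs become positively homogeneous of degree one in $(v_1,v_2,v_3)$. Their affine pieces then have no constant terms. So resonance holds, whatever the stoichiometric matrix, in every location where those bounds are inactive.
\end{remark}

By the \emph{xylose-free system} we mean \eqref{sys} with $S_2=u_2=0$. Its state is $y=(S_1,S_3,X,E)$. Set
\begin{equation}\label{gamma}
\gamma_X=\frac{b_1+b_3}{a_1b_3+a_3b_1},\qquad \gamma_E=\frac{a_3-a_1}{a_1b_3+a_3b_1},\qquad N=S_1+S_3+\gamma_XX+\gamma_EE .
\end{equation}
The pair $\gamma=(\gamma_X,\gamma_E)$ is the unique solution of $a_1\gamma_X+b_1\gamma_E=a_3\gamma_X-b_3\gamma_E=1$. For resonant data, every xylose-free trajectory therefore satisfies
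\begin{equation}\label{inv}
\frac{d}{dt}N(y(t))=u_1(t)+u_3(t).
\end{equation}

\section{Analysis of doubly singular arcs}\label{sec:an}

For a covector $\lam=(\lam_1,\lam_2,\lam_3,\lam_X,\lam_E)$ we use the combinations introduced in \cite{GP},
\begin{gather*}
A_1=\lam_1-a_1\lam_X-b_1\lam_E,\qquad A_2=\lam_2-a_2\lam_X-b_2\lam_E,\\
A_3=\lam_3-a_3\lam_X+b_3\lam_E,\qquad D=\bar\mu\lam_X+\bar v\lam_E .
\end{gather*}
The adjoint system of \eqref{sys} is
\begin{equation}\label{adj}
\dot\lam_i=X\sum_jA_j\frac{\partial v_j}{\partial S_i},\qquad
\dot\lam_X=\sum_jv_jA_j-D,\qquad
\dot\lam_E=X\sum_jA_j\frac{\partial v_j}{\partial E}.
\end{equation}
Put $\kappa_i=X\,\partial v_i/\partial S_i>0$. Then $\dot\lam_i=\kappa_iA_i$ for $i=2,3$, and also for $i=1$ if $r=0$ or $S_2=0$. While $S_2=0$, the equations for $(\lam_1,\lam_3,\lam_X,\lam_E)$ do not contain $A_2$, and they form the adjoint of the xylose-free system.

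A trajectory is \emph{extremal} if there are $\nu_0\ge0$ and $p\in\R$, not both zero, and a solution of \eqref{adj} with $\lam(T)=(0,0,0,0,\nu_0)$, such that the switching functions $\ph_i=\lam_i-p$ satisfy
\begin{equation}\label{max}
u_i=1\ \text{ a.e. on }\{\ph_i>0\},\qquad u_i=0\ \text{ a.e. on }\{\ph_i<0\}.
\end{equation}
Optimal trajectories are extremal by the maximum principle \cite[Theorem 6.3.1]{BP}. A \emph{doubly singular arc} is an interval of positive length on which $\ph_1=\ph_3=0$.

\subsection{A necessary condition}\label{sec:nec}

\begin{theorem}\label{thm:nec}
Let $I$ be a doubly singular arc of an extremal. Assume that $r=0$, or that $S_2=0$ on $I$. Then the data are resonant. Moreover, there is $\tau<T$ such that $I\subset[t_0,\tau]$, $S_2=\ph_1=\ph_3=0$ on $[t_0,\tau]$, and $S_2>0$ on $(\tau,T]$.
\end{theorem}

The vanishing of $S_2$ for $r=0$ is Step 5 in the proof of \cite[Theorem 1]{GP}. We include the argument, which like theirs uses the equilibria of \eqref{adj}.

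\medskip
\noindent{\it Proof.} On $I$ we have $\lam_1=\lam_3=p$, hence $A_1=A_3=0$, hence $(\lam_X,\lam_E)=p\gamma$. So \eqref{adj} gives
\[
A_2\,\partial v_2/\partial E=0,\qquad v_2A_2=D\qquad\text{on }I.
\]
If $A_2$ vanished at a point of $I$, so would $D$, and $\lam$ would be constant on $[t_0,T]$ by uniqueness. The terminal condition would give $p=\lam_1=0$ and $\nu_0=\lam_E=p\gamma_E=0$, which is excluded. Hence $\partial v_2/\partial E=0$ on $I$. This means that $S_2=0$, and then $D=0$.

Let $\tau$ be the last zero of $S_2$. By uniqueness for the xylose-free adjoint system,
\[
(\lam_1,\lam_3,\lam_X,\lam_E)=p\,(1,1,\gamma_X,\gamma_E)\qquad\text{on }[t_0,\tau].
\]
Suppose that $p=0$. Then $\ph_2=\lam_2=A_2$ is a nonzero solution of $\dot\lam_2=\kappa_2\lam_2$ on $[t_0,\tau]$. It is negative, because $u_2=0$ there. From $\lam_2(\tau)<0$ we get that $\tau<T$ and that $u_2=0$ for some time after $\tau$, against the choice of $\tau$. So $p\ne0$. Now $D=0$ gives $\Delta=0$, and $\lam_1(T)=0\neq p$ gives $\tau<T$.\fin

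\subsection{Optimal arcs with arbitrary controls}\label{sec:ex}

Consider data with $S_2(t_0)=0$ and with the other four initial amounts positive. We form four \emph{classes} of such data by choosing one condition from each of the pairs
\[
\{\,r=0\,\}\ \text{ or }\ \{\,r>0\,\},\qquad\qquad
\{\,\bar\mu=\bar v=0\,\}\ \text{ or }\ \{\,\bar\mu,\bar v>0,\ \Delta=0\,\}.
\]

\begin{theorem}\label{thm:main}
Each of the four classes contains a nonempty relatively open set $\mathcal O$ with the following property. There is $\sigma>0$ such that, for all data in $\mathcal O$, we have $v_e>0$ along every trajectory, and:
\begin{itemize}
\item[(i)] every optimal trajectory of \eqref{ocp} is an extremal with $\nu_0=1$, $p>0$, and $\ph_1=\ph_3=0>\ph_2$ on $[t_0,t_0+\sigma]$;
\item[(ii)] for all measurable $w_1,w_3:[t_0,t_0+\sigma]\to[0,1]$, problem \eqref{ocp} has a globally optimal control equal to $(w_1,0,w_3)$ on $[t_0,t_0+\sigma]$.
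\end{itemize}
The same holds if the budget constraint in \eqref{ocp} is replaced by $\int(u_1+u_2+u_3)\le\bar u$.
\end{theorem}

With $w_1=w_3=1/2$ we get a solution in which only one control is bang-bang on $[t_0,t_0+\sigma]$. We may also take for $w_1$ and $w_3$ the indicator of a set which, like its complement, meets every subinterval in positive measure. The resulting optimal feeds agree almost everywhere with no continuous function on any subinterval of $[t_0,t_0+\sigma]$. Shrinking $\mathcal O$, we can arrange the hypothesis $a_1b_3\ne a_3b_1$ of \cite[Theorem 1]{GP}.

The construction starts from the planar system
\begin{equation}\label{base}
\dot X=\frac{tX}{E},\qquad \dot E=X .
\end{equation}
It describes cells saturated with both sugars, when glucose yields only biomass, xylose yields only ethanol, and ethanol strongly inhibits the uptake of glucose. Fix $T=24$, so that $T>e^\pi$. Let $G(\xi,\chi)$ be the value $E(T)$ for the solution of \eqref{base} with $(X,E)(1)=(\xi,\chi)$. The next lemma gives an initial state at which neither a little more biomass nor a little more ethanol increases the final ethanol.

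\begin{lemma}\label{lem:osc}
There is $\xi_*\in(0,2)$ such that $G(\cdot,1)$ has a strict local maximum at $\xi_*$ and $\partial_\chi G(\xi_*,1)<0$. If $(X_*,E_*)$ is the corresponding solution of \eqref{base}, then the system
\begin{equation}\label{jac}
\dot P=X_*B,\qquad \dot B=-tP/E_*^2
\end{equation}
has a solution with $P>0$ on $(1,T)$.
\end{lemma}

\noindent{\it Proof.} Take $\chi=1$ and write $X=\xi W$, so that $\dot W=tW/E$, $\dot E=\xi W$ and $W(1)=1$. This makes sense for all $\xi\in[0,2]$, and the solution is analytic in $\xi$. The functions $\alpha=\partial_\xi X/W$ and $\beta=\partial_\xi E$ satisfy
\[
\dot\alpha=-\xi t\beta/E^2,\qquad \dot\beta=W\alpha,\qquad (\alpha,\beta)(1)=(1,0).
\]
Let $\theta(t,\xi)$ be the continuous polar angle of $(\alpha,\beta)$ with $\theta(1,\xi)=0$. For $\xi>0$ it is strictly increasing in $t$.

For $\xi=0$ we have $\alpha=1$, so $\theta(T,0)<\pi/2$. For $\xi=2$ the solution is
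\[
X=2t,\qquad E=t^2,\qquad \alpha=\frac{\sin\log t+\cos\log t}{t},\qquad \beta=t\sin\log t .
\]
Thus $\theta(e^\pi,2)=\pi$ and $\theta(T,2)>\pi$. The analytic function $\theta(T,\cdot)-\pi$ has finitely many zeros in $[0,2]$, and at one of them, $\xi_*$, it passes from negative to positive values. There $\partial_\xi G=\beta(T)$ passes from positive to negative values, which gives the strict local maximum.

At $\xi_*$ we have $\beta(T)=0$ and $\alpha(T)<0$. The Jacobian determinant of the flow of \eqref{base} is positive and equals $W(T)\alpha(T)\,\partial_\chi G$. Hence $\partial_\chi G<0$. Finally, $(P,B)=(\beta,\alpha/\xi_*)$ solves \eqref{jac}, and $0<\theta(t,\xi_*)<\pi$ on $(1,T)$.\fin

Set
\[
f=\frac{E_*(T)-1}{T-1},\qquad \ell(t)=1+f(t-1).
\]
Since $E_*$ is strictly convex, $\xi_*<f$ and $E_*<\ell$ on $(1,T)$. For $0<\rho<\min(\xi_*,1/2)$, let $Q$ be the closed square with center $(\xi_*,1)$ and half-side $\rho$. Put
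\[
C_0=3e^{T^2},\qquad \delta_0=1/C_0,\qquad h=\min(\rho/70,\delta_0/3),\qquad t_0=1-h .
\]
For $k>0$ we consider the following problem, in which the initial state is also optimized:
\begin{equation}\label{Pk}
\begin{gathered}
\max E(T),\qquad \dot X=\frac{tX}{E},\quad \dot E=mX,\quad \dot S_2=u_2-\frac{mX}{f},\quad m=\frac{S_2}{kt+S_2},\\
(X,E)(t_0)\in Q,\qquad S_2(t_0)=0,\qquad 0\le u_2\le1,\qquad \int_{t_0}^Tu_2\le T-1 .
\end{gathered}
\end{equation}
Its trajectories satisfy $E\ge1/2$ and $\dot X\le2tX$, hence $X\le C_0$.

\begin{lemma}\label{lem:lim}
Let $\rho$ be small enough. As $k\to0$, along any solutions of \eqref{Pk}, the control $u_2$ converges weakly-$*$ to the indicator of $[1,T]$, $E(t_0)\to1$, and $(X,E,fS_2)\to(X_*,E_*,\ell-E_*)$ uniformly on $[1,T]$.
\end{lemma}

\noindent{\it Proof.} Put $\Phi(t)=E(t_0)+f\int_{t_0}^tu_2$, so that $fS_2=\Phi-E$. Every sequence of feasible trajectories with $k\to0$ has a subsequence which converges uniformly, with controls converging weakly-$*$. The limit satisfies
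\[
\dot X=tX/E,\qquad 0\le\dot E\le X,\qquad E\le\Phi,\qquad \dot E=X\ \text{ wherever }E<\Phi .
\]
Call $t$ a \emph{contact time} of the limit if $E(t)=\Phi(t)$.

First use the indicator of $[1,T]$ as control, with initial state $(\xi_*e^{-(1-t_0^2)/2},1)\in Q$. Any limit has $(X,E)(1)=(\xi_*,1)$ and $\Phi=\ell$ on $[1,T]$. As $\xi_*<f$, it has no contact just after time $1$. It follows $(X_*,E_*)$ up to the next contact time, which is $T$. Consequently every limit of \emph{optimal} trajectories has $E(T)\ge E_*(T)=\ell(T)$. We identify such a limit.

From $\Phi(T)\ge\ell(T)$ and $\dot\Phi\le f$ we get $\Phi\ge\ell$, and the budget gives $E(t_0)\ge1$. Hence
\begin{equation}\label{contact}
E(t)\ge\max(1,\ell(t))\qquad\text{at every contact time.}
\end{equation}
Fix $f'\in(\xi_*,f)$. There is $d\in(0,1)$, independent of small $\rho$, such that $X\le f'$ on $[t_0,1+d]$. Let $t'$ be the last contact time in this interval; it exists because $t_0$ is one. By \eqref{contact},
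\[
1+f(t'-1)\le1+\rho+f'(t'-1+h),
\]
so $t'=1+O(\rho)$. Let $t''>1+d$ be the next contact time, or $T$ if there is none.

On $[t',t'']$ the limit coincides with a solution of \eqref{base}. The value of this solution at time $1$ is a point $(\xi,\chi)=(\xi_*,1)+O(\rho)$. We claim that $\chi\ge1$, with equality only if $t'=1$. For $t'\le1$ this follows from $E(t')\ge1$. For $t'>1$ it follows from $\chi>E(t')-f(t'-1)\ge1$.

Since $E_*<\ell$ on $(1,T)$, \eqref{contact} shows that $t''\to T$ as $\rho\to0$, uniformly over the limits under consideration. Let $\Psi(t,X,E)$ be the final ethanol of the solution of \eqref{base} through $(X,E)$ at time $t$. We have $\partial_E\Psi=1$ at $t=T$. So, for small $\rho$, on $[t'',T]$
\[
\frac{d}{dt}\Psi(t,X(t),E(t))=\partial_E\Psi\cdot(\dot E-X)\le0 .
\]
Together with Lemma~\ref{lem:osc}, this gives
\[
E_*(T)\le E(T)\le G(\xi,\chi)\le G(\xi,1)\le G(\xi_*,1)=E_*(T).
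\]
Equality forces $(\xi,\chi)=(\xi_*,1)$ and $t'=1$. Then $\Phi(1)=1$, so $E(t_0)=1$ and $u_2=0$ before time $1$. The inequality $\Phi\ge\ell$ gives $u_2=1$ afterwards, and then $t''=T$.\fin

From now on $\rho$ is fixed. We shall add glucose and oxygen to \eqref{Pk}, one at a time. An \emph{auxiliary problem} consists in maximizing $E(T)$ for \eqref{sys} over controls and initial states subject to
\begin{equation}\label{aux}
\begin{gathered}
S_1(t_0)\ge\eps^2,\qquad S_2(t_0)=0,\qquad S_3(t_0)\ge0,\qquad (X,E)(t_0)\in Q,\\
N(y(t_0))+\int_{t_0}^T(u_1+u_2+u_3)\le M .
\end{gathered}
\end{equation}
Here $\eps>0$ will be small and $M$ will be close to $T-1$. For the moment the coefficients $\gamma_X,\gamma_E$ of $N$ are free parameters, some constants of the model may vanish, and glucose or oxygen may be omitted. We also count \eqref{Pk} as an auxiliary problem, with $N=0$, $M=T-1$, $v_2=m/f$ and $A_2=\lam_2-f\lam_E$.

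In every case used below the feasible set is convex and compact (weakly-$*$ in the control), and the budget inequality can be satisfied strictly. The gradient of $E(T)$ with respect to $(x(t_0),u)$ is given by $\lam(t_0)$ and $(\lam_1,\lam_2,\lam_3)$, where $\lam$ solves the adjoint system with $\nu_0=1$. So solutions exist, and each has a \emph{multiplier} $p\ge0$ with the following properties. It vanishes unless the budget is exhausted, \eqref{max} holds, and $x(t_0)$ maximizes $\lam(t_0)\cdot x-pN$ over the set in the first line of \eqref{aux}. In particular, if $(X,E)(t_0)$ is interior to $Q$, then
\begin{equation}\label{trans}
(\lam_X,\lam_E)(t_0)=p\gamma,\qquad \lam_i(t_0)\le p\quad(i=1,3),
\end{equation}
with $\lam_i(t_0)=p$ if $S_i(t_0)$ exceeds its lower bound.

\begin{definition}
An auxiliary problem is \emph{regular} if, for every solution and every multiplier, there is $\tau\in(t_0,1+h)$ such that
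\begin{itemize}
\item[(R1)] $p>0$, $\ph_2<0$ on $[t_0,\tau)$, $\ph_2(\tau)=0$ and $A_2(\tau)>0$;
\item[(R2)] $|X(\tau)-\xi_*|<\rho/2$ and $|E(\tau)-1|<\rho/2$;
\item[(R3)] $S_1(\tau)>\eps^2$ and $S_3(\tau)>0$, for those of the two substrates that are not omitted.
\end{itemize}
\end{definition}

Thus $\tau$ is the time at which the xylose feed starts. In all our problems we shall have $t_0>1-2h$, and $|\dot X|,|\dot E|\le11$ whenever $S_2=0$, $S_1,S_3\ge0$, $t\le1+h$ and $(X,E)\in Q$. Indeed $tX/E\le10$ there, and the other terms will be small. Since $33h<\rho/2$, condition (R2) implies that
\begin{equation}\label{back}
(X,E)\in\operatorname{int}Q\ \text{ on }[t_0,\tau]\ \text{ along every xylose-free trajectory ending at }y(\tau).
\end{equation}
In particular \eqref{trans} applies.

\begin{lemma}\label{lem:pass}
Let $\mathcal P$ be a regular auxiliary problem, and let $\mathcal P_n$ be auxiliary problems with the same substrates or one more, whose coefficients $\gamma$ converge to those of $\mathcal P$. Convergence below refers to the components present in $\mathcal P$. Assume that:
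\begin{itemize}
\item[(a)] if feasible pairs $(x(t_0),u)$ of $\mathcal P_n$ converge along a subsequence, the limit is feasible for $\mathcal P$, and the states and covectors converge uniformly to those of the limit;
\item[(b)] every solution of $\mathcal P$ is the limit of feasible pairs of $\mathcal P_n$.
\end{itemize}
Then any sequence of solutions and multipliers of $\mathcal P_n$ has a subsequence converging to a solution and multiplier of $\mathcal P$. Along it, (R1) and (R2) hold for large $n$, with $\tau_n\to\tau$. Moreover there are $c,\delta>0$ such that $A_2\ge c$ and $u_2=1$ on $[\tau_n,\tau_n+\delta]$ for large $n$.
\end{lemma}

\noindent{\it Proof.} A subsequence converges by compactness, and the limit is optimal by (a) and (b). By regularity, the limit exhausts its budget and has $u_2\not\equiv0$. Hence $u_2\not\equiv0$ for large $n$, so $p_n\le\max\lam_2$ is bounded, and we may assume $p_n\to p$. The two maximality conditions pass to the limit, so $p$ is a multiplier. The other assertions follow from (R1) and (R2) for the limit, from uniform convergence, and from $\dot\ph_2=\kappa_2A_2$.\fin

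\noindent{\it Proof of Theorem~\ref{thm:main}.} Step 1 shows that \eqref{Pk} is regular for small $k$. Steps 2 and 3 add glucose and oxygen. Step 4 moves the constants into the desired class, and Step 5 fixes the initial state. In Steps 1--3 it is enough to prove the claim along a subsequence of an arbitrary sequence of solutions and multipliers, as the relevant parameter tends to zero.

\smallskip
\underline{Step 1.} \emph{For small $k$, problem \eqref{Pk} is regular and its solutions have $\lam_X>0$ on $(\tau,T)$.}

Put $P=X\lam_X$ and $B=A_2/f$. The adjoint equations of \eqref{Pk} give
\begin{equation}\label{PB}
\dot P=mXB,\qquad \dot B=\kappa_2B-\frac{tP}{E^2},\qquad \dot\lam_E=\frac{tP}{E^2},\qquad (P,B)(T)=(0,-1),
\end{equation}
where $\kappa_2=Xkt/(f(kt+S_2)^2)$. So $P$ and $B$ have no common zero. We claim that, for every $k$,
\begin{equation}\label{gap}
P(s)=0\quad\Longrightarrow\quad B\ne0\ \text{ on }[s,s+\delta_0]\cap[t_0,T].
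\end{equation}
Indeed, as long as $B\ne0$, the ratio $z=P/B$ satisfies $\dot z=mX-\kappa_2z+tz^2/E^2$ and $z(s)=0$. Hence $z\ge0$ and $\dot z\le C_0(1+z^2)$. So $z\le\tan 1$ up to time $s+\delta_0$, whereas $z$ would blow up at a zero of $B$.

By Lemma~\ref{lem:lim}, $(X,E)(t_0)$ is interior to $Q$ for small $k$. Thus $P(t_0)=\lam_E(t_0)=0$. By \eqref{gap} and $\dot\ph_2=f\kappa_2B$, the function $\ph_2$ is strictly monotone on $[1-h,1+h]$. As $u_2$ tends to the indicator of $[1,T]$, it must be increasing, with a zero $\tau$ which tends to $1$. So $B>0$ on this interval, and (R2) holds. On $[t_0,\tau]$ we have $m=0$, hence $P=\lam_E=0$. Therefore $p=\lam_2(\tau)=fB(\tau)>0$, and the problem is regular.

On $(\tau,T]$ we have $m>0$, so the zeros of $P$ there are simple. By Rolle's theorem and \eqref{gap}, any two zeros in $[\tau,T]$ are more than $\delta_0$ apart. By \eqref{PB}, $P$ is positive just after $\tau$ and just before $T$. If it vanishes in $(\tau,T)$, it therefore has two zeros in $[1+\delta_0/2,T-\delta_0]$, at distance more than $\delta_0$. On this interval $m\to1$ and $\kappa_2\to0$ uniformly, by Lemma~\ref{lem:lim}. If this happened along a sequence $k\to0$, we could rescale $(P,B)$ and obtain in the limit a nonzero solution of \eqref{jac} with two zeros of $P$ in $(1,T)$. By Sturm's separation theorem, this contradicts Lemma~\ref{lem:osc}. We now fix $k$.

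\smallskip
\underline{Step 2.} \emph{Adding glucose.} Omit oxygen and choose
\begin{gather*}
a_1=a:=\eps^{-3},\qquad c_1=k_1=\eps^3,\qquad b_2=f,\qquad c_2=1/f,\qquad k_2=k,\\
a_2=b_1=K=q=r=\bar\mu=\bar v=0,\qquad \gamma=(1/a,0),\qquad M=T-1 .
\end{gather*}
We show that this problem is regular for small $\eps$.

The equations for $E$ and $S_2$ are those of \eqref{Pk}, while $\dot X=m_1tX/E$ and $\dot S_1=u_1-\eps^3\dot X$. So $S_1\ge\eps^2/2$ for small $\eps$, and $m_1=1+O(\eps)$ along all feasible trajectories. Also
\[
\kappa_1=\frac{\eps^6t^2X}{E(\eps^3t+S_1)^2}.
\]
Hence $\kappa_1=O(\eps^2)$ everywhere, and $\kappa_1/\eps^2$ is bounded below by a positive constant wherever $S_1\le\eps^2$. Written for $(\lam_1/a,\lam_2,\lam_X,\lam_E)$, the adjoint system has uniformly bounded coefficients. Its first equation gives
\begin{equation}\label{rep}
\lam_1(t)=a\int_t^T\kappa_1(s)\,e^{-\int_t^s\kappa_1}\,\lam_X(s)\,ds .
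\end{equation}
So $\lam_1/a=O(\eps^2)$, and the other three equations converge to the adjoint system of \eqref{Pk}. This proves hypothesis (a) of Lemma~\ref{lem:pass}. For (b), take $S_1(t_0)=\eps^2$ and $u_1=0$, and multiply $u_2$ by a factor $1-O(\eps^2)$. It remains to prove (R3).

By \eqref{trans}, $A_1(t_0)=\ph_1(t_0)\le0$. Moreover
\[
\dot A_1=(\kappa_1-av_1)A_1-av_2A_2,\qquad \dot\ph_1=\kappa_1A_1 .
\]
The product $v_2A_2$ is zero up to $\tau_n$ and positive on $(\tau_n,\tau_n+\delta]$. Hence $A_1$ and $\ph_1$ are nonpositive up to $\tau_n$ and negative on $(\tau_n,\tau_n+\delta]$. In particular $\lam_1(\tau_n)\le p_n$, and $u_1=0$ on the latter interval.

Suppose that $S_1(\tau_n)\le\eps^2$ for infinitely many $n$. Then $S_1\le\eps^2$ on $[\tau_n,\tau_n+\delta]$. By Step 1, $\lam_X$ converges uniformly to a function which is positive on $(\tau,T)$. So \eqref{rep} and the two bounds on $\kappa_1$ give $\lam_1(\tau_n)\ge(c'-o(1))/\eps$ with $c'>0$. This is impossible, as $p_n$ is bounded. We now fix $\eps$.

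\smallskip
\underline{Step 3.} \emph{Adding oxygen.} Keep the previous constants and choose
\[
a_3=a,\qquad b_3=0,\qquad c_3=\eta,\qquad k_3=\eta^2 .
\]
We show that this problem is regular for small $\eta$.

We have $v_3\le\eta$. Formula \eqref{rep} holds with the index $3$ in place of $1$, and it gives $|\lam_3(t)|\le a\max_{[t,T]}|\lam_X|$, however large $\kappa_3$ is. By Gronwall's inequality the whole covector is bounded independently of $\eta$. Oxygen thus changes the other state and adjoint equations by $O(\eta)$, and (a) holds. For (b), use no oxygen. Lemma~\ref{lem:pass} gives (R1), (R2) and $S_1(\tau_n)>\eps^2$. Suppose that $S_3(\tau_n)=0$ for infinitely many $n$. We use the equations
\begin{equation}\label{A13}
\dot A_1=\kappa_1A_1-a\dot\lam_X,\qquad \dot A_3=\kappa_3A_3-a\dot\lam_X,\qquad \dot\lam_X=v_1A_1+v_2A_2+v_3A_3 .
\end{equation}

On $[t_0,\tau_n]$ we have $v_2=v_3=0$, and $A_i(t_0)=\ph_i(t_0)\le0$ for $i=1,3$. If $A_1(t_0)<0$, then $S_1(t_0)=\eps^2$, and $A_1$ and $\ph_1$ stay negative up to $\tau_n$. No glucose is fed, contrary to $S_1(\tau_n)>\eps^2$. So $A_1=0$ and $\dot\lam_X=0$ on $[t_0,\tau_n]$, and we get
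\[
A_1(\tau_n)=0,\qquad A_3(\tau_n)\le0,\qquad \ph_3(\tau_n)\le0 .
\]

For fixed $n$, view \eqref{A13} as a linear system for $(A_1,A_3)$ with forcing term $-av_2A_2\,(1,1)$. Its transition matrix $(R_{ij}(t,s))_{i,j\in\{1,3\}}$ is close to the identity for $s,t$ close to $\tau_n$. Hence, just after $\tau_n$,
\[
A_3(t)=R_{33}(t,\tau_n)A_3(\tau_n)-a\int_{\tau_n}^t(R_{31}+R_{33})(t,s)\,(v_2A_2)(s)\,ds<0 .
\]
Let $(\tau_n,s_n)$ be the largest interval of this form in $(\tau_n,\tau_n+\delta)$ on which $A_3<0$. On it $\ph_3<0$, so $S_3=v_3=0$ and $\kappa_3=X/(\eta t)$.

Since $u_2=1$ and $A_2\ge c$, the product $v_2A_2$ lies between two positive multiples of $t-\tau_n$, uniformly in $n$. On $(\tau_n,s_n)$ the equation for $A_1$ does not contain $A_3$, and it gives $A_1=O((t-\tau_n)^2)$, again uniformly. If $\delta$ is taken small enough, independently of $n$, we obtain $\dot\lam_X\ge c''(t-\tau_n)$ there, with $c''>0$. Therefore
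\[
-A_3(s_n)\ge ac''\int_{\tau_n}^{s_n}(s-\tau_n)\exp\Big(\frac1\eta\int_s^{s_n}\frac{X(t)}{t}\,dt\Big)ds>0 .
\]
By maximality $s_n=\tau_n+\delta$. Then the right-hand side tends to infinity as $\eta\to0$, although the covector is bounded. This contradiction proves (R3). We now fix $\eta$.

\smallskip
\underline{Step 4.} \emph{Positive constants.} Let $\vartheta$ denote the list of the constants in \eqref{rates} and \eqref{kin}, together with $t_0,T,\gamma,M$. We keep $Q$, $h$ and the bound $\eps^2$ in \eqref{aux} fixed.

For the list $\vartheta$ of Step 3, the functions $E$ and $v_1$ are bounded below by positive constants, for all controls and all initial states allowed by \eqref{aux}. So small changes of $\vartheta$ are smooth perturbations of the state and adjoint systems, after an affine change of time. Hypothesis (a) of Lemma~\ref{lem:pass} holds, and so does (b), by slightly reducing $u_2$. This time $S_1$ and $S_3$ converge too, so (R3) persists. Hence there are $\underline v>0$ and a neighborhood of $\vartheta$ in which all problems are regular and $v_1\ge\underline v$ along all these trajectories.

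Take $a_2,b_1,K,q$ small and positive. Take $r=0$ or $r$ small and positive, according to the class. Take $b_3>0$ small, with $b_3c_3<b_1\underline v$, which ensures $v_e>0$. In the case $\bar\mu=\bar v=0$, keep $a_1=a_3=a$; then \eqref{gamma} gives exactly $\gamma=(1/a,0)$. In the other case, take $\bar v$ and $\bar\mu/\bar v$ small and positive, and set
\[
a_3=a,\qquad a_1=a+(b_1+b_3)\bar\mu/\bar v .
\]
Then $\Delta=0$, and the pair $\gamma$ given by \eqref{gamma} is close to $(1/a,0)$.

So, among the lists $\vartheta$ whose constants belong to the class and whose $\gamma$ is given by \eqref{gamma}, there is a nonempty relatively open set $\Theta$ on which the auxiliary problem is regular and $v_e>0$.

\smallskip
\underline{Step 5.} \emph{Fixing the initial state.} For $\vartheta\in\Theta$, let $\Gamma(\vartheta)\subset\R^5$ be the set of pairs $(\tau,y(\tau))$ over all solutions of the auxiliary problem. By Lemma~\ref{lem:pass}, $\Gamma$ is upper semicontinuous with nonempty compact values. Fort's theorem \cite{Fort} states that such a map, from a Baire space to the compact subsets of a metric space, is also lower semicontinuous at every point of a residual set. As $\Theta$ is locally compact, we may fix such a point $\vartheta^*$. We also fix $(\tau^*,y^*)\in\Gamma(\vartheta^*)$.

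Solve the xylose-free system backward from $y^*$ at time $\tau^*$, with $u_1=u_3=0$. In backward time $S_1$ and $S_3$ increase. By (R3) and \eqref{back}, at time $t_0$ the solution lies in the open set
\[
\Omega=\{S_1>\eps^2,\ S_3>0,\ (X,E)\in\operatorname{int}Q\}.
\]
The same holds for the backward solution $\hat y$ with $u_1=u_3=\zeta$, where $\zeta\in(0,1)$ is small.

Fix $t_0<t_1<t_2<\tau^*$. The linearization along $\hat y$ is controllable on $[t_1,t_2]$. Indeed, a solution of the xylose-free adjoint system with $\lam_1=\lam_3=0$ on $[t_1,t_2]$ has $A_1=A_3=0$ there, and then $\lam_X=\lam_E=0$ because $a_1b_3+a_3b_1>0$. So there are four bounded variations of $(u_1,u_3)$, supported in $[t_1,t_2]$, whose first order effects on $y(\tau^*)$ span $\R^4$. Small combinations of them keep the controls in $[0,1]$. By the implicit function theorem, for $\vartheta$ near $\vartheta^*$, the xylose-free system can be steered from any state near $\hat y(t_1)$ at time $t_1$ to any state near $y^*$ at any time near $\tau^*$.

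Now let $\vartheta\in\Theta$ be close to $\vartheta^*$, let $y^0\in\Omega$ be close to the initial point of $\hat y$, and let $\sigma>0$ be small. Consider \eqref{ocp} with initial state $y^0$, $S_2(t_0)=0$, and
\[
\bar u=M-N(y^0).
\]
As $(\vartheta,y^0)$ ranges over a small open neighborhood, these data fill a relatively open subset $\mathcal O$ of the class. By lower semicontinuity, the auxiliary problem has a solution $(\tilde x,\tilde u)$ with $(\tau,\tilde y(\tau))$ near $(\tau^*,y^*)$.

Given $w_1,w_3$, start from $y^0$ and use $(w_1,0,w_3)$ on $[t_0,t_0+\sigma]$, and then $(\zeta,0,\zeta)$ up to $t_1$. The state at time $t_1$ is near $\hat y(t_1)$, uniformly in $w_1,w_3$. Steer it, with $u_2=0$, to $\tilde y(\tau)$ at time $\tau$, and use $\tilde u$ afterwards. The final ethanol is that of $\tilde x$. Applying \eqref{inv} to both trajectories, we find for this control $u$ that
\[
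N(y^0)+\int_{t_0}^T\sum_iu_i=N(\tilde y(\tau))+\int_\tau^T\sum_i\tilde u_i=N(\tilde y(t_0))+\int_{t_0}^T\sum_i\tilde u_i=M,
\]
where the last equality holds because $p>0$. So $u$ is admissible for \eqref{ocp} and attains the maximum of the auxiliary problem. Every control which spends at most $\bar u$ from $y^0$ is feasible for that problem. Hence $u$ is globally optimal, with either form of the budget constraint. This proves (ii).

It also shows that every optimal control from $y^0$ solves the auxiliary problem. As $y^0\in\Omega$, \eqref{trans} gives $(\lam_1,\lam_3,\lam_X,\lam_E)(t_0)=p\,(1,1,\gamma_X,\gamma_E)$. By resonance this is an equilibrium of the xylose-free adjoint system. So $\ph_1=\ph_3=0>\ph_2$ on $[t_0,\tau)$. By upper semicontinuity of $\Gamma$, the length $\tau-t_0$ has a positive lower bound for $\vartheta$ near $\vartheta^*$. Taking $\sigma$ below it proves (i).\fin

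\begin{remark}
The proof shows that on $\mathcal O$ the optimal value depends on the four positive initial amounts and on the budget only through the number $N(y(t_0))+\bar u$. Note also that for $r=0$ the model is symmetric in the two sugars. So Theorems~\ref{thm:nec} and~\ref{thm:main} for $r=0$ hold, with the indices $1$ and $2$ exchanged, for the arcs with singular xylose and oxygen in Step 3 of the proof of \cite[Theorem 1]{GP}.
\end{remark}

\subsection{Bang-bang replacement}\label{sec:bb}

In the situation of Remark~\ref{rem:hom}, the irregular controls on a xylose-free arc can be avoided.

\begin{proposition}\label{prop:bb}
Assume $\bar\mu=\bar v=0$, $S_1(t_0),S_3(t_0)>0$ and $S_2(t_0)=0$. Let $u$ be optimal for \eqref{ocp}, with $u_2=0$ on $[t_0,\tau]$. Then $(u_1,u_3)$ can be replaced on $[t_0,\tau]$, preserving optimality, by a piecewise constant function with values in $\{0,1\}^2$ and at most four switching times.
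\end{proposition}

The proof uses the classical device of following a constant control for as long as the target remains reachable, as in bang-bang theorems such as \cite{Sus79}.

\medskip
\noindent{\it Proof.} By \eqref{inv} it suffices to reach the same state $y(\tau)$. For the xylose-free adjoint system we have $D=0$, and therefore
\[
\dot A_1=g_1A_1-a_1v_3A_3,\qquad \dot A_3=g_3A_3-\Big(a_3v_1-b_3X\frac{\partial v_1}{\partial E}\Big)A_1,
\]
with continuous functions $g_1,g_3$. Both off-diagonal coefficients are negative. So a nonzero adjoint solution is of one of two types.
\begin{itemize}
\item[(I)] $(A_1,A_3)$ never vanishes. The product $A_1A_3$ has negative derivative at each of its zeros, so it has at most one. By Rolle's theorem, $\lam_1$ and $\lam_3$ have at most two zeros each, and at most three together.
\item[(II)] $A_1=A_3=0$. Then $\lam$ is constant, and it is a linear function of the nonzero pair $(\lam_1,\lam_3)$.
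\end{itemize}

Among the controls $w=(w_1,w_3)$ steering $y(t_0)$ to $y(\tau)$ at time $\tau$, choose by compactness one that vanishes on $[t_0,s]$ with $s$ maximal. We may assume $s<\tau$. The first order variations of the end point, produced by admissible changes of $w$ on $[s,\tau]$, form a convex set containing $0$. If $0$ were interior to it, the same would hold for changes supported away from $s$. Brouwer's theorem would then let us compensate for setting $w=0$ a little longer, contrary to maximality. So there is a supporting hyperplane at $0$. It yields a nonzero adjoint solution such that, on $[s,\tau]$, $w_i=1$ where $\lam_i>0$ and $w_i=0$ where $\lam_i<0$.

If $\lam$ is of type (I), or of type (II) with $\lam_1\lam_3\ne0$, we are done. Otherwise $\lam$ is of type (II) with $\lam_i\ne0=\lam_j$, where $\{i,j\}=\{1,3\}$, and $w_i$ is constant on $[s,\tau]$. Keep $w_i$ fixed. Since $\frac{d}{dt}(\lam\cdot y)=\lam_iw_i$, all end points obtained by varying $w_j$ lie in one hyperplane. Repeat the argument inside this hyperplane, maximizing the time $s'\ge s$ up to which $w_j=0$. If $s'<\tau$, we get an adjoint solution $\lam'$, not proportional to $\lam$, such that the sign of $\lam'_j$ determines $w_j$ on $[s',\tau]$. In case (I), $\lam'_j$ has at most two zeros. In case (II), it is a nonzero constant. With $s$ and $s'$, this makes at most four switching times.\fin

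\section{Conclusions}\label{sec:conc}

The extremals singled out in \cite{GP} do not exist unless $\Delta=0$. Among resonant data with no initial xylose, they are globally optimal on a nonempty relatively open set. There the maximum principle fails to determine the two singular controls because every choice, on an initial interval, is part of a solution. No condition of higher order can remove this indeterminacy. A regularity theory for the hybrid model which covers an initially absent substrate must therefore assert the existence of a simple optimal control, in the manner of Proposition~\ref{prop:bb}, and cannot describe all optimal controls. For the same reason, two accurate numerical methods may return quite different initial feeds with the same yield.

We have not determined whether $\mathcal O$ can be chosen to contain measured constants, nor how large $\sigma$ can be compared with the horizon. The optimality of arcs on which both sugars are singular and oxygen is absent also remains open.

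\end{document}
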